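\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ninf}[1]{\|#1\|_{\infty}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The Optimal Order of Convergence for\\ Regularized Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Newton-type methods give the fastest known local rates for regularized Markov decision processes (RMDPs). Li et al.\ proved that regularized policy iteration has order two, that a variant with two linear solves per factorization has order three, and that $M$-step policy evaluation gives the rate $\gamma^M$. These guarantees leave open whether a better algorithm could get more from the same operations. We show that none can. We consider all algorithms that access the transition kernel through Bellman backups and policy-evaluation solves, with unlimited memory and computation. For every schedule of these operations and every strongly convex regularizer, the deterministic minimax error follows one rule: a backup multiplies it by $\gamma$, and a solve multiplies it, up to a constant, by the error at the time when the solve's policy was fixed. Thus $k$ solves per factorization give order exactly $k+1$. For Shannon entropy, the same orders bind randomized algorithms on a uniformly random kernel with $n$ states for up to $n-2$ operations, whereas $n-1$ operations solve the problem exactly. We also determine the convergence coefficients up to absolute factors. For Tsallis entropy, the known dependence on the horizon and on the number of actions is unavoidable. For Shannon entropy, the horizon factor disappears when the iteration starts from the value of a policy.
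\end{abstract}

\section{Introduction}

Many reinforcement learning algorithms add a strongly convex penalty to the control objective, most often through Shannon entropy \cite{haarnoja} or Tsallis entropy \cite{leesparse}. Geist et al.\ \cite{geist} treat these penalties together in the theory of regularized Markov decision processes (RMDPs), whose basic solvers are regularized policy iteration (RPI) and regularized modified policy iteration (RMPI).

The speed of policy iteration comes from its relation to Newton's method, studied by Puterman and Brumelle \cite{puterman}. Cen et al.\ \cite{cen} and Liu et al.\ \cite{liu} prove local quadratic convergence for Shannon entropy. Li et al.\ \cite{li} identify RPI with the Newton--Raphson method for every strongly convex regularizer and obtain three guarantees that do not involve the number of states. RPI has order two. RMPI with $M$ operator steps has asymptotic rate $\gamma^M$. Third-order RPI (T-RPI), which follows Shamanskii \cite{shamanskii} in using each factorization twice, has order three. For a scalar equation, one derivative and two function values already give order four \cite{kung}, and memory gives more. One may therefore hope to improve on RPI and T-RPI, especially since the nonlinear part of the Bellman equation is known explicitly.

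Existing lower bounds do not decide this question. Those for MDPs concern linear rates, either under a span condition \cite{goyal,leeryu} or for policy mirror descent \cite{johnson}. Jang and Ryu \cite{jang} treat global rates for general smooth contractions. The theory of maximal order \cite{brent,wozniakowski,kung} counts evaluations of an unknown function and its derivatives. It includes Colbrook's recent proof of the Kung--Traub conjecture \cite{colbrook} and Castro Mar\'in's bound for systems \cite{castro}. Arjevani et al.\ \cite{arjevani} prove a doubly logarithmic lower bound for convex minimization in the same kind of model. This model is uninformative for an RMDP, where a single Jacobian reveals the whole problem. The operations that RPI, RMPI and T-RPI spend are linear solves and matrix-vector products.

This paper determines what these operations can achieve. Its contributions are the following.
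\begin{itemize}
\item We prove a lower bound for every deterministic algorithm, every schedule of operations and every strongly convex regularizer (Theorem~\ref{thm:det}). It shows that the orders two and three and the rate $\gamma^M$ are all optimal. The key idea is an RMDP whose optimal value multiplies two small numbers and stores the product in the parity of two hidden signs. A linear solve with a policy that was fixed too early cannot detect this parity.
\item For Shannon entropy, we show that the same orders are optimal for randomized algorithms on a uniformly random kernel (Theorem~\ref{thm:rand}). The required number of states is exact. The key step is to show, with the coarea formula, that the optimal value remains spread out at the scale of the best residual found so far.
\item We match the lower bound for every schedule (Theorem~\ref{thm:upper}). For Tsallis entropy, the coefficient in \cite{li} is optimal within a factor $96$. For Shannon entropy, its factor $1/(1-\gamma)$ can be removed for natural starting points, and the resulting coefficient is optimal up to an absolute factor.
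\end{itemize}

\section{Preliminaries}

\subsection{Regularized Markov Decision Processes}

We use the notation of \cite{li}. There are $n$ states and $m\ge2$ actions, a row-stochastic kernel $P\in\R^{nm\times n}$, a reward $r\in\R^{nm}$, a discount $\gamma\in(0,1)$ and a parameter $\lambda>0$. The regularizer $\Omega$ is continuous on the simplex $\Delta_m$ and $\mu$-strongly convex for $\|\cdot\|_1$. Shannon entropy means $\Omega(p)=\sum_ip_i\ln p_i$, with $\mu=1$. Tsallis entropy means $\Omega(p)=\frac12(\sum_ip_i^2-1)$, with $\mu=1/m$. Put
\[
{\max}_\Omega(x)=\max_{p\in\Delta_m}\{\langle p,x\rangle-\lambda\Omega(p)\},\qquad
[f_\Omega(q)](s)={\max}_\Omega(q(s,\cdot)),\qquad
F_\Omega(q)=r+\gamma Pf_\Omega(q)-q .
\]
The gradient of ${\max}_\Omega$ is the maximizing $p$, and it is Lipschitz. The maps $q\mapsto r+\gamma Pf_\Omega(q)$ and $v\mapsto f_\Omega(r+\gamma Pv)$ are $\gamma$-contractions for $\ninf{\cdot}$ \cite{geist}, with fixed points $q_*$ and $v_*=f_\Omega(q_*)$.

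A \emph{policy matrix} is a block diagonal $\Pi\in\R^{n\times nm}$ whose $s$th block is a probability row vector $\pi(\cdot|s)$. An example is $\Pi_q=\nabla f_\Omega(q)$. By \cite[Propositions 1 and 2]{li}, the Jacobian $F_\Omega'(q)=\gamma P\Pi_q-I$ satisfies
\begin{equation}\label{eq:jac}
\ninf{F_\Omega'(q)^{-1}}\le\frac1{1-\gamma},\qquad
\ninf{F_\Omega'(q)-F_\Omega'(q')}\le\frac{\gamma}{\lambda\mu}\ninf{q-q'} .
\end{equation}
It is proved in \cite{li} that one iteration of RPI or T-RPI reduces an error $\eps\le1/C$ to at most $C\eps^2$ or $C^2\eps^3$, respectively, where
\begin{equation}\label{eq:C}
C=\frac{3\gamma}{2(1-\gamma)\lambda\mu}.
\end{equation}

\subsection{Oracle Model}

An algorithm knows every part of the problem except $P$. It is also given a starting point $q_0$ and an error bound $\eps>0$.

\begin{definition}[oracle call]
A call consists of a vector $b\in\R^n$ and a matrix $\Pi$ that is zero or a policy matrix. The answer is
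\[
y=Px,\qquad\text{where } x=(I-\gamma\Pi P)^{-1}b .
\]
It also reveals $x=b+\gamma\Pi y$. The call is a \emph{backup} if $\Pi=0$, and a \emph{solve} otherwise.
\end{definition}

One backup evaluates a Bellman operator, a step of RMPI, or a directional derivative of $F_\Omega$ of any order. One solve evaluates any policy under any reward, because $(I-\gamma P\Pi)^{-1}c=c+\gamma P(I-\gamma\Pi P)^{-1}\Pi c$. A whole Newton step with a frozen Jacobian also takes one solve:
\begin{equation}\label{eq:onecall}
q-F_\Omega'(\bar q)^{-1}F_\Omega(q)=r+\gamma y
\qquad\text{for }\ \Pi=\Pi_{\bar q},\quad b=f_\Omega(q)+\Pi(r-q).
\end{equation}
Indeed, the left side $q^+$ satisfies $q^+=r+\gamma Px$ with $x=f_\Omega(q)+\Pi(q^+-q)$, and then $x=b+\gamma\Pi Px$.

To reuse a factorization is to solve with a policy that was fixed earlier. The next definition records when each policy is fixed.

\begin{definition}[schedule]
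A schedule of length $T$ declares each $t\in\{1,\dots,T\}$ a backup or a solve, and gives each solve a time $\tau_t\in\{0,\dots,t-1\}$. For a backup, $\tau_t=t-1$. A deterministic algorithm follows the schedule if its calls $(b_t,\Pi_t)$ have the declared types, $b_t$ is a function of the answers $y_1,\dots,y_{t-1}$, $\Pi_t$ is a function of $y_1,\dots,y_{\tau_t}$, and its output $\hat q$ is a function of $y_1,\dots,y_T$. These are arbitrary Borel functions. In a randomized algorithm they also depend on an independent random seed.
\end{definition}

For a schedule and a number $K>0$, define $E_t=E_t(K)$ and $p_t$ by $E_0=\eps$, $p_0=1$ and
\begin{equation}\label{eq:rec}
(E_t,\ p_t)=
\begin{cases}
(\gamma E_{t-1},\ \ p_{t-1}) & \text{if $t$ is a backup},\\
(KE_{\tau_t}E_{t-1},\ \ p_{\tau_t}+p_{t-1}) & \text{if $t$ is a solve}.
\end{cases}
\end{equation}
Then $E_T$ is a constant multiple of $\eps^{p_T}$, and we call $p_T$ the \emph{order of the schedule}. Without backups, $KE_T=(K\eps)^{p_T}$. One iteration of RPI has $\tau_1=0$ and $E_1=K\eps^2$. One iteration of T-RPI has $\tau_1=\tau_2=0$ and $E_2=K^2\eps^3$. One iteration of RMPI has $M$ backups and $E_M=\gamma^M\eps$.

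\begin{definition}[minimax error]
An instance $(P,r,q_0)$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
\ninf{q_0-q_*}\le\eps\qquad\text{and}\qquad F_\Omega(q_0)\ge-(1-\gamma)\eps\one .
\end{equation}
For fixed $m,\gamma,\lambda,\Omega,\eps$, the minimax error $\mathcal E$ of a schedule is the infimum, over deterministic algorithms that follow it, of the supremum of $\ninf{\hat q-q_*}$ over admissible instances with any number of states.
\end{definition}

The second condition in \eqref{eq:adm} holds whenever $q_0$ is the value of a policy, since then $F_\Omega(q_0)\ge0$. Only the second part of Theorem~\ref{thm:upper} needs it. Our hard instances satisfy $\ninf{F_\Omega(q_0)}\le(1-\gamma)\eps$, which implies both conditions.

\section{An RMDP That Multiplies}

In this section, we build an RMDP whose optimal value carries out the recursion \eqref{eq:rec}. We start with the response of a single state.

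Choose a nonempty proper subset of the actions, called the \emph{exit actions}, with indicator vector $\chi$. Put $\phi(w)={\max}_\Omega(w\chi)$. Then $\phi'(w)\in[0,1]$ is the total probability of the exit actions, and $\phi'$ is nondecreasing and Lipschitz. For $w_0\in\R$ and $\ell\in\{0,1\}$, let $g(z)$ be the unique solution of
\begin{equation}\label{eq:g}
g={\max}_\Omega\big((w_0+z)\chi+\ell\gamma g(\one-\chi)\big)-\phi(w_0).
\end{equation}
This will be the value of a state that receives the input $z$ through its exit actions. Its other actions lead to a state of value zero if $\ell=0$, and back to the state itself if $\ell=1$.

\begin{lemma}[curvature of the response]\label{lem:g}
The function $g$ is convex and $C^1$, with $0\le g'\le1$. For every $\Omega$, one can choose $\chi,w_0,\ell$ and $\kappa,\eps_0>0$ such that
\begin{equation}\label{eq:curv}
|g'(z)-g'(0)|\ge\kappa|z|\qquad\text{for }|z|\le\eps_0 .
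\end{equation}
For Shannon entropy one can take $\kappa=\frac1{6\lambda}$ and $\eps_0=\lambda$. For Tsallis entropy one can take $\kappa=\frac{m}{16(1-\gamma)\lambda}$ and $\eps_0=\frac{(1-\gamma)\lambda}{m}$.
\end{lemma}

\begin{proof}
Equation \eqref{eq:g} reads $(1-\ell\gamma)g=\phi(w_0+z-\ell\gamma g)-\phi(w_0)$. Hence $g(0)=0$, and the implicit function theorem gives
\[
g'(z)=\frac{\theta}{1-\ell\gamma+\ell\gamma\theta}\in[0,1],\qquad \theta=\phi'(w_0+z-\ell\gamma g(z)).
\]
So $z-\ell\gamma g(z)$ is increasing and $1$-Lipschitz, and $\theta$ and $g'$ are nondecreasing.

For general $\Omega$, take $\ell=0$ and any $\chi$. Since $\phi(w)-\max\{w,0\}$ is bounded, the Lipschitz function $\phi'$ is not constant. It therefore has a positive derivative $2\kappa$ at some point $w_0$, which gives \eqref{eq:curv} for small $\eps_0$.

For Shannon entropy, take $\ell=0$, one exit action and $w_0=\lambda\ln(m-1)$. Then $g(z)=\lambda\ln\frac{1+e^{z/\lambda}}2$, and $g''(z)=(4\lambda\cosh^2\frac z{2\lambda})^{-1}\ge\frac1{6\lambda}$ for $|z|\le\lambda$.

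For Tsallis entropy, take $\ell=1$ and $k=\lfloor m/2\rfloor$ exit actions. By symmetry,
\[
\phi(w)=\max_{0\le\theta\le1}\Big\{\theta w-\frac\lambda2\Big(\frac{\theta^2}k+\frac{(1-\theta)^2}{m-k}-1\Big)\Big\}.
\]
Thus $\phi'$ is an affine function clipped to $[0,1]$, with slope $S=\frac{k(m-k)}{m\lambda}\in[\frac{2m}{9\lambda},\frac m{4\lambda}]$. Choose $w_0$ with $\phi'(w_0)=\frac{1-\gamma}4$. For $|z|<\eps_0$ we have $0<\theta<\frac{1-\gamma}2$, and therefore
\[
g''(z)=\frac{S(1-\gamma)^2}{(1-\gamma+\gamma\theta)^3}\ge\frac{8S}{27(1-\gamma)}\ge\frac m{16(1-\gamma)\lambda}. \qedhere
\]
\end{proof}

Fix these choices, a schedule, and $\eps\le\eps_0$. Define $u_0=0$ and $\delta_0=\eps$. If $j$ is a backup, put $u_j=0$ and $\delta_j=\gamma\delta_{j-1}$. If $j$ is a solve, put
\begin{equation}\label{eq:delta}
u_j=\frac\gamma4\sum_{\sigma,\sigma'=\pm1}g\Big(\frac{\sigma\delta_{\tau_j}+\sigma'\delta_{j-1}}2\Big),\qquad
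\delta_j=\frac\gamma4\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'\,g\Big(\frac{\sigma\delta_{\tau_j}+\sigma'\delta_{j-1}}2\Big).
\end{equation}

The states of our RMDP are a sink $o$, a layer $L_0=\{o^+,o^-\}$, layers $L_1,\dots,L_T$ with $|L_j|=2^{j+3}$, and a probe $\hat s$. There are fewer than $2^{T+4}$ of them. Distributions on states are written as row vectors.

\begin{definition}[wiring]
A wiring gives a sign to the probe and a pair of signs $(\sigma,\sigma')$ to each state of $L_1,\dots,L_T$. For each $j\ge1$ and each pair, it also specifies a distribution $\nu_j^{\sigma,\sigma'}$ on the states of $L_j$ that carry this pair. We write
\[
\rho_j^+=\tfrac12(\nu_j^{+,+}+\nu_j^{-,-}),\qquad \rho_j^-=\tfrac12(\nu_j^{+,-}+\nu_j^{-,+}),
\]
and let $\rho_0^\pm$ be the point mass at $o^\pm$. The wiring defines the following RMDP.
\begin{enumerate}
\item The states $o$ and $o^\pm$ are absorbing. All actions have reward $-\phi(0)$ at $o$, and $-\phi(0)\pm(1-\gamma)\eps/\gamma$ at $o^\pm$.
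\item If $j$ is a backup, all actions at a state $s\in L_j$ with signs $(\sigma,\sigma')$ have reward $-\phi(0)-u_{j-1}$. They lead to $\omega_s=\rho_{j-1}^{\sigma\sigma'}$, where the superscript is the product of the signs.
\item If $j$ is a solve, the exit actions at such a state have reward $w_0-\phi(w_0)-\frac12(u_{\tau_j}+u_{j-1})$ and lead to $\omega_s=\frac12(\rho_{\tau_j}^{\sigma}+\rho_{j-1}^{\sigma'})$. The other actions have reward $-\phi(w_0)$. They lead to $o$ if $\ell=0$ and to $s$ if $\ell=1$.
\item All actions at the probe have reward $0$ and lead to $\rho_T^+$ or $\rho_T^-$, according to its sign.
\end{enumerate}
\end{definition}

The rewards do not depend on the wiring. The next proposition shows that a good starting point need not depend on it either, while the value at the probe does.

\begin{proposition}[values of the wired RMDP]\label{prop:values}
\hfill
\begin{enumerate}
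\item For every wiring and action $a$, we have $q_*(\hat s,a)=u_T\pm\delta_T$, according to the sign of the probe.
\item $\delta_T\ge E_T(\gamma\kappa/4)$.
\item There is one vector $q_0$ with $\ninf{F_\Omega(q_0)}\le(1-\gamma)\eps$ for all wirings.
\end{enumerate}
\end{proposition}

\begin{proof}
1) We show by induction that $\gamma\rho_j^\pm v_*=u_j\pm\delta_j$. We have $v_*(o)=0$ and $v_*(o^\pm)=\pm\eps/\gamma$, which settles $j=0$. Let $s\in L_j$ have signs $(\sigma,\sigma')$. If $j$ is a backup, then $v_*(s)=\sigma\sigma'\delta_{j-1}$. If $j$ is a solve, the Bellman equation at $s$ is \eqref{eq:g} with $z=\frac12(\sigma\delta_{\tau_j}+\sigma'\delta_{j-1})$, so $v_*(s)=g(z)$. Averaging over $\rho_j^\pm$ completes the induction.

2) For $0\le a'\le a\le\eps_0$,
\[
\sum_{\sigma,\sigma'}\sigma\sigma'g\Big(\frac{\sigma a+\sigma'a'}2\Big)
=\int_{-a'/2}^{a'/2}\Big[g'\Big(z+\frac a2\Big)-g'\Big(z-\frac a2\Big)\Big]dz .
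\]
The two arguments of $g'$ lie in $[-\eps_0,\eps_0]$, on opposite sides of zero. By Lemma~\ref{lem:g}, the integrand lies in $[\kappa a,1]$. By induction, the sequence $\delta_j$ is positive and nonincreasing, and $\delta_j\ge\frac{\gamma\kappa}4\delta_{\tau_j}\delta_{j-1}$ at every solve. Comparison with \eqref{eq:rec} proves the claim.

3) Replace the rewards at $o^\pm$ by $-\phi(0)$, and let $\tilde v$ be the optimal state value of this modified problem. By induction on $j$, $\tilde v$ is constant on each layer, and neither $\tilde v$ nor $P\tilde v$ depends on the wiring. Put $q_0=r+\gamma P\tilde v$, with the original reward. Then $\ninf{f_\Omega(q_0)-\tilde v}=(1-\gamma)\eps/\gamma$ and $F_\Omega(q_0)=\gamma P(f_\Omega(q_0)-\tilde v)$.
\end{proof}

\section{Lower Bound Analysis}

In this section, we first hide the sign of the probe from a deterministic algorithm. We then show that the same orders are forced by a typical kernel, even for randomized algorithms. Throughout, $x_t=(I-\gamma\Pi_tP)^{-1}b_t$.

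\subsection{Worst-Case Error of Deterministic Algorithms}

We choose the wiring while the algorithm runs, following the resisting-oracle method of Nemirovsky and Yudin \cite{nemirovsky}. The rows of $P$ must remain distributions, so we use the following operation in place of the usual rotations.

\begin{lemma}[balancing]\label{lem:bal}
Given $2k$ distributions and a vector $x$, one can pair the distributions and take a convex combination of each pair so that $x$ has the same mean under all $k$ combinations.
\end{lemma}

\begin{proof}
Order the distributions so that $\nu_1x\le\dots\le\nu_{2k}x$. Pair $\nu_i$ with $\nu_{k+i}$, and note that $\nu_ix\le\nu_kx\le\nu_{k+i}x$.
\end{proof}

\begin{proposition}[the parity stays hidden]\label{prop:hide}
Run any deterministic algorithm that follows the schedule on the data $(r,q_0)$ above. There are two wirings, differing only in the sign of the probe, on which it receives the same $T$ answers.
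\end{proposition}

\begin{proof}
For each $j\ge1$ we maintain a partition of $L_j$ into \emph{cells}, each carrying a distribution supported on it. Initially the cells are singletons and form one \emph{family}. To \emph{balance} a family on a vector is to merge its cells in pairs by Lemma~\ref{lem:bal}. The resulting common mean of that vector is inherited by all cells later formed from this family. At one moment the family will be split into two families, which assigns the sign $\sigma$. In the end each of them will have two cells, which assigns $\sigma'$, and the four remaining distributions will be the $\nu_j^{\sigma,\sigma'}$.

Call a quantity \emph{settled} if it has the same value however the remaining merges and sign assignments are made. We will ensure that every answer is settled when it is given, and that
\begin{equation}\label{eq:inv}
\rho_j^+x_t=\rho_j^-x_t\qquad\text{for }1\le t\le j\le T .
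\end{equation}

Consider call $t$. The entries of $x_t$ at $o$ and $o^\pm$ do not depend on the wiring. For $s\in L_j$ with $j\ge1$, solving row $s$ of $x_t=b_t+\gamma\Pi_tPx_t$ for $x_t(s)$ gives
\begin{equation}\label{eq:row}
x_t(s)=\alpha_t(s)+\beta_t(s)\,\omega_sx_t .
\end{equation}
Here $\alpha_t$ and $\beta_t$ are determined by the call and do not involve the wiring. Moreover, $\beta_t$ depends only on $\Pi_t$, and $\beta_t=0$ if $t$ is a backup.

Before answering, we treat each layer $j$ with $\tau_j=t-1$. The matrix $\Pi_j$ is a function of answers already given, so $\beta_j$ is known. Balance the single family of $L_j$ on $\beta_j$, and call the common mean $\bar\beta_j$. Then split the cells into two families of equal size, with $\sigma=+1$ and $\sigma=-1$.

Next we visit $j=1,\dots,T$ in order. At each layer we settle $\omega_sx_t$ and $x_t(s)$ for all $s\in L_j$, and also $\rho_j^\pm x_t$.

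\emph{Case $j<t$.} This layer and all lower layers are completely wired, so nothing has to be done.

\emph{Case $j=t$.} The sign $\sigma$ has been assigned on $L_t$, and all lower layers are wired. By \eqref{eq:row},
\[
x_t(s)=w(s)+\sigma'(s)\,\xi\,\beta_t(s),\qquad \xi=\tfrac14(\rho_{t-1}^+-\rho_{t-1}^-)x_t,
\]
where $w$ and $\xi$ are settled. For a backup this holds because $\beta_t=0$. Balance each family on $w$, and call the common means $\bar w_+$ and $\bar w_-$. The number of cells in $L_t$ has now been halved $t+1$ times, once per call and once for $\beta_t$. Each family therefore has two cells, to which we give $\sigma'=\pm1$. This wires $L_t$, and
\[
\nu_t^{\sigma,\sigma'}x_t=\bar w_\sigma+\sigma'\xi\bar\beta_t .
\]
Since $\bar\beta_t$ is the same for both families, $\rho_t^+x_t=\frac12(\bar w_++\bar w_-)=\rho_t^-x_t$.

\emph{Case $j>t$.} We already have \eqref{eq:inv} for layer $j-1$. If $\sigma$ is not yet assigned on $L_j$, then $t\le\tau_j<j$, and we also have \eqref{eq:inv} for layer $\tau_j$. Hence $\omega_sx_t$ does not depend on any unassigned sign, and \eqref{eq:row} settles $x_t$ on $L_j$. Balance each family on $x_t$. Then $\nu_j^{\sigma,\sigma'}x_t$ is settled and does not depend on $\sigma'$, which gives \eqref{eq:inv} for layer $j$.

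Finally, \eqref{eq:inv} with $j=T$ settles the entries of $Px_t$ and $x_t$ at the probe, and no transition enters the probe. Thus $y_t$ is settled, and we return it. After call $T$, everything is wired except the sign of the probe, and both signs are consistent with all answers.
\end{proof}

\begin{theorem}[lower bound for every schedule]\label{thm:det}
For all $m,\gamma,\lambda,\Omega$ there are $K,\eps_0>0$ such that every schedule and every $\eps\le\eps_0$ satisfy
\[
\mathcal E\ge E_T(K).
\]
Instances with fewer than $2^{T+4}$ states suffice. For Shannon entropy one can take $K=\frac\gamma{24\lambda}$ and $\eps_0=\lambda$. For Tsallis entropy one can take $K=\frac{\gamma m}{64(1-\gamma)\lambda}=\frac C{96}$ and $\eps_0=\frac{(1-\gamma)\lambda}m$.
\end{theorem}

\begin{proof}
Put $K=\gamma\kappa/4$, with $\kappa$ and $\eps_0$ from Lemma~\ref{lem:g}. An algorithm returns the same $\hat q$ on the two instances of Proposition~\ref{prop:hide}. By Proposition~\ref{prop:values}, both are admissible, and their optimal values at the probe differ by at least $2E_T(K)$.
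\end{proof}

\begin{remark}[parallel calls]
The bound is unchanged if each call is replaced by a batch of $k$ simultaneous calls of the same type, with all $k$ policies fixed at time $\tau_t$. Take $|L_j|=2^{k(j+1)+2}$ and perform each balancing once per member of the batch. So evaluating many policies in parallel does not raise the order.
\end{remark}

\textbf{Comparison with Prior Art.}
The closest earlier construction is that of Arjevani et al.\ \cite{arjevani}, whose minimizer has coordinates that decay by repeated squaring. Their oracle returns derivatives of an unknown function, as in \cite{brent,wozniakowski,colbrook,castro}, and their bound does not distinguish a new factorization from a reused one. In Theorem~\ref{thm:det}, the nonlinearity is prescribed and known to the algorithm, and the bound accounts for the age of each factorization. Unlike \cite{colbrook,castro}, it allows memory. The special case of backups alone gives $\gamma^T\eps$. This rate is known under a span condition \cite{goyal}, which is not assumed here.

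\subsection{Optimal Order on Random Kernels}

In this subsection, $\Omega$ is Shannon entropy, and the rows of $P$ are independent and uniform on $\Delta_n$. For $0<\eps\le\lambda$, set
\begin{equation}\label{eq:randinst}
q_0(s,a)=-\lambda\ln m,\qquad r(s,a)=q_0(s,a)+(1-\gamma)\eps\,\one\{s=s_1\}.
\end{equation}
Then $F_\Omega(q_0)=r-q_0$, so the instance is admissible for every $P$. Until Theorem~\ref{thm:rand} we assume $n\ge T+2$ and fix a deterministic algorithm. The letter $\Lambda$ denotes constants that depend only on $n,m,\gamma,\lambda$. As in lower bounds for matrix-vector queries \cite{braverman}, we use the randomness that remains outside the span of the queries. Here, however, the queried vector $x_t$ itself depends on the unknown part of $P$.

Put $A_t=I-\gamma\Pi_tP$ and $V_t=\operatorname{span}\{\one,x_1,\dots,x_t\}$. The first $t-1$ answers determine $P$ on $V_{t-1}$, and hence the proper subspace $A_tV_{t-1}$. The algorithm can therefore write $b_t=A_tv+cb'$, where $v\in V_{t-1}$, $c\in\R$, and $b'$ is a unit vector orthogonal to $A_tV_{t-1}$. The answer for $b_t$ is $Pv$ plus $c$ times the answer for $b'$. So we may assume, without changing the schedule, that
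\begin{equation}\label{eq:norm}
\|b_t\|_2=1,\qquad b_t\perp A_tV_{t-1}.
\end{equation}
Since $\|A_t\|_2\le2\sqrt n$, this implies
\begin{equation}\label{eq:normcons}
\dist_2(x_t,V_{t-1})\ge\frac1{2\sqrt n},\qquad \dim V_t=t+1,\qquad \ninf{y_t}\le\frac1{1-\gamma}.
\end{equation}

We measure progress by the smallest residual on $V_t$,
\[
d_t=\min_{v\in V_t}\ninf{f_\Omega(r+\gamma Pv)-v}.
\]
This number is nonincreasing in $t$. It is determined by the first $t$ answers, as are a minimizer $\bar v_t$ and the vector $P\bar v_t$. The contraction property gives
\begin{equation}\label{eq:d}
\frac{d_t}2\le\dist_\infty(v_*,V_t)\le\ninf{v_*-\bar v_t}\le\frac{d_t}{1-\gamma}.
\end{equation}
Call a Borel set $Y\subset\R^{nm}$ \emph{$\delta$-thin} if, for some coordinate direction, every line in that direction meets $Y$ in a set of length at most $\delta$.

\begin{lemma}[anti-concentration of the optimal value]\label{lem:anti}
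Let $0\le t\le T$ and $\zeta>0$. Let $Y$ depend measurably on the first $t$ answers and be $\zeta d_t$-thin whenever $d_t>0$. Then $\Pr(q_*\in Y,\ d_t>0)\le\Lambda\zeta$.
\end{lemma}

\begin{proof}
For an attainable history $h=(y_1,\dots,y_i)$, the kernels that produce $h$ form the set
\[
\mathcal P(h)=\{P\text{ stochastic}:\ P(b_k+\gamma\Pi_ky_k)=y_k\text{ for }k\le i\}.
\]
It lies in an affine space of dimension $nm(n-1-i)$, whose directions are the matrices with all rows orthogonal to $V_i$. Let $\vol_i$ be Hausdorff measure of this dimension, which is counting measure if $i=n-1$. Stochastic kernels are bounded, so those in any one affine space of this dimension have $\vol_i$ at most $\Lambda$.

\emph{Step 1: a volume bound.} Let $i\le T$, and let $\psi:\R^{nm}\to\R^n$ be $C^1$ with $\ninf{\psi'}\le\gamma$. Let $\Psi(P)$ be the unique solution $y$ of $y=P\psi(y)$. Suppose that $\dist_2(\psi(\Psi(P)),V_i)\ge d>0$ on $\mathcal P(h)$. We claim that every Borel set $B\subset\mathcal P(h)$ satisfies
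\begin{equation}\label{eq:coarea}
\vol_i(B)\le(2/d)^{nm}\int_{\R^{nm}}\vol_{i+1}\big(B\cap\Psi^{-1}(y)\big)\,dy .
\end{equation}
On a neighborhood of $\mathcal P(h)$ in its affine space, $\Psi$ is $C^1$ with derivative
\[
\dot P\mapsto(I-P\psi'(y))^{-1}\dot P\psi(y).
\]
The $nm$ rows of $\dot P$ range freely over $V_i^\perp$, and the eigenvalues of $I-P\psi'(y)$ have modulus at most $2$. Hence
\[
\sqrt{\det(\Psi'\Psi'^{\top})}=\frac{\dist_2(\psi(y),V_i)^{nm}}{|\det(I-P\psi'(y))|}\ge(d/2)^{nm}.
\]
The coarea formula \cite[Section 3.4]{evans} states that the integral of the left side over $B$ equals the integral in \eqref{eq:coarea}. This proves the claim.

\emph{Step 2: following the calls.} Take $\psi(y)=b_{i+1}+\gamma\Pi_{i+1}y$. Then $\Psi(P)$ is the next answer, and its fibers in $\mathcal P(h)$ are the sets $\mathcal P(h,y)$. By \eqref{eq:normcons}, we may use $d=1/(2\sqrt n)$, and $y$ ranges over a fixed cube. The law of $P$ is normalized $\vol_0$. Applying \eqref{eq:coarea} for $i=0,\dots,t-1$ therefore gives, for every event $B$,
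\begin{equation}\label{eq:sup}
\Pr(B)\le\Lambda\sup_{h=(y_1,\dots,y_t)}\vol_t(B\cap\mathcal P(h)).
\end{equation}

\emph{Step 3: the optimal value.} Fix a history of length $t$ with $d_t>0$, and take $\psi(y)=f_\Omega(r+\gamma y)$. Then $\Psi(P)=Pv_*$, $\psi(\Psi(P))=v_*$ and $q_*=r+\gamma\Psi(P)$. By \eqref{eq:d}, we may use $d=d_t/2$, and $\Psi(P)$ lies in the cube of side $2d_t/(1-\gamma)$ centered at $P\bar v_t$. This cube depends only on $h$. Its points $y$ with $r+\gamma y\in Y$ have volume at most $\Lambda\zeta d_t^{nm}$, by Fubini's theorem. A nonempty fiber is cut out by the linear equation $P\psi(y)=y$ with $\psi(y)\notin V_t$, so its $\vol_{t+1}$ is at most $\Lambda$. The powers of $d_t$ in \eqref{eq:coarea} cancel, and
\[
\vol_t\{P\in\mathcal P(h):q_*\in Y\}\le\Lambda\zeta .
\]
Together with \eqref{eq:sup}, this proves the lemma.
\end{proof}

\begin{theorem}[optimal order on a random kernel]\label{thm:rand}
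Consider the instance \eqref{eq:randinst} with a uniformly random kernel, and any schedule of length $T$.
\begin{enumerate}
\item Let $n\ge T+2$. For every $\eta>0$ there is $c=c(n,m,\gamma,\lambda,\eta)>0$ such that, for all $\eps\le\lambda$, every randomized algorithm that follows the schedule satisfies
\[
\Pr\big(\ninf{\hat q-q_*}\ge c\,\eps^{p_T}\big)\ge1-\eta .
\]
\item If $n\le T+1$, some algorithm that follows the schedule returns $q_*$ exactly.
\end{enumerate}
\end{theorem}

\begin{proof}
1) By conditioning on the seed, we may assume that the algorithm is deterministic and satisfies \eqref{eq:norm}. The point $q_*$ lies in the box $\mathcal Q=\{q:\ninf{q-q_0}\le\lambda\}$. Let $\theta_s(q)$ and $\pi_{t,s}$ be the entries of $\Pi_q$ and $\Pi_t$ in row $s$ and column $(s,a_1)$. There is $c_0=c_0(m,\lambda)>0$ such that, on $\mathcal Q$,
\[
\theta_s\ge c_0,\qquad \frac{\partial\theta_s}{\partial q(s,a_1)}=\frac{\theta_s(1-\theta_s)}\lambda\ge c_0 .
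\]
Fix $\zeta>0$. Put $D_t=\zeta d_{\tau_t}$ for a solve and $D_t=c_0$ for a backup. We exclude three kinds of thin sets.

First, for each solve $t$ and each state $s$, exclude
\[
\{q\in\mathcal Q:\ |\theta_s(q)-\pi_{t,s}|\le D_t\}.
\]
This set depends only on the first $\tau_t$ answers and is $(2\zeta/c_0)d_{\tau_t}$-thin. For a backup, $|\theta_s-\pi_{t,s}|\ge D_t$ holds on all of $\mathcal Q$.

Second, consider any call $t$. The subspace $A_tV_t=A_tV_{t-1}+\R b_t$ is determined by the first $t-1$ answers and has dimension $t+1<n$. Choose $w\perp A_tV_t$ with $\|w\|_1=1$, and a state $s$ with $|w_s|\ge1/n$. Put
\[
G_t(q)=w^\top\big(f_\Omega(q)-\Pi_t(q-r)\big).
\]
Since $q_*-r=\gamma Pv_*$, \eqref{eq:d} gives
\begin{equation}\label{eq:G}
|G_t(q_*)|=|w^\top A_tv_*|=|w^\top A_t(v_*-\bar v_t)|\le\frac{2d_t}{1-\gamma}.
\end{equation}
Exclude the set
\[
\{q\in\mathcal Q:\ |\theta_s(q)-\pi_{t,s}|\ge D_t,\ \ |G_t(q)|\le\zeta D_td_{t-1}\},
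\]
which depends only on the first $t-1$ answers. Suppose $d_{t-1}>0$, so that $D_t>0$. On a line in the direction $(s,a_1)$, the derivative of $G_t$ is $w_s(\theta_s-\pi_{t,s})$, and $\theta_s$ is increasing. The first condition thus leaves at most two intervals, on each of which $G_t$ is monotone with slope at least $D_t/n$ in absolute value. Hence the set is $4n\zeta d_{t-1}$-thin.

Third, exclude $\{q:|q(s_1,a_1)-\hat q(s_1,a_1)|\le\zeta d_T\}$, which is $2\zeta d_T$-thin.

By Lemma~\ref{lem:anti}, with probability at least $1-\Lambda\zeta$, the point $q_*$ avoids each excluded set whose associated $d_i$ is positive. Direct computation gives $d_0=(1-\gamma)\eps/2>0$. On this event, induction with \eqref{eq:G} gives
\[
d_t\ge\tfrac12(1-\gamma)\zeta D_t\,d_{t-1}>0\quad(1\le t\le T),\qquad \ninf{\hat q-q_*}\ge\zeta d_T .
\]
Up to constant factors this is the recursion \eqref{eq:rec}, so $d_T$ is at least a constant times $\eps^{p_T}$. Take $\zeta=\eta/\Lambda$. There are finitely many schedules with $T\le n-2$, so one constant $c$ serves them all.

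2) Make $n-1$ calls that satisfy \eqref{eq:norm}. Then $V_{n-1}=\R^n$, so the answers determine $P$.
\end{proof}

Thus neither memory nor randomization gains any order until the calls suffice to reconstruct the entire kernel. For example, four states already rule out an order above three with the operations of one T-RPI iteration.

\section{A Matching Algorithm}

In this section, we show that the lower bounds are attained by combining the steps used in \cite{li}. For a given schedule, let
\begin{equation}\label{eq:alg}
q_t=
\begin{cases}
r+\gamma Pf_\Omega(q_{t-1}) & \text{if $t$ is a backup},\\
q_{t-1}-F_\Omega'(q_{\tau_t})^{-1}F_\Omega(q_{t-1}) & \text{if $t$ is a solve}.
\end{cases}
\end{equation}
By \eqref{eq:onecall}, this algorithm follows the schedule. At a solve, its error $e_t=q_t-q_*$ satisfies
\begin{equation}\label{eq:err}
e_t=F_\Omega'(q_{\tau_t})^{-1}\int_0^1\big[F_\Omega'(q_{\tau_t})-F_\Omega'(q_*+\theta e_{t-1})\big]e_{t-1}\,d\theta .
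\end{equation}

For Shannon entropy, bounding the two factors in \eqref{eq:err} separately loses a factor $1/(1-\gamma)$. To avoid this loss, put $Q=\gamma P\Pi_{q_*}$ and $R=(I-Q)^{-1}\ge0$, and define
\[
\|e\|_R=\big\|\,R\,|(I-Q)e|\,\big\|_\infty,\qquad H(q)=R\,\big(F_\Omega'(q)-F_\Omega'(q_*)\big).
\]
Absolute values and products of vectors are taken entrywise. Then $\|\cdot\|_R$ is a norm, $\ninf e\le\|e\|_R$, and $\|Ru\|_R=\ninf{R|u|}$. The next lemma adapts the total-variance argument of Azar et al.\ \cite{azar}. A similar estimate is used for quadratic backward stochastic differential equations \cite{tevzadze}.

\begin{lemma}[horizon-free Jacobian bound]\label{lem:var}
For Shannon entropy with $\lambda=1$, all $e$, and all $w$ with $\ninf w\le1/6$,
\[
\|H(q_*+w)e\|_R\le3\sqrt{\ninf w\|w\|_R\,\ninf e\|e\|_R}\le3\|w\|_R\|e\|_R .
\]
\end{lemma}

\begin{proof}
Let $\Var e=\Pi_{q_*}e^2-(\Pi_{q_*}e)^2$ and $u=(I-Q)e$. Jensen's inequality gives $\gamma P(\Pi_{q_*}e)^2\ge(Qe)^2=(e-u)^2\ge e^2-2eu$. Thus $\gamma P\Var e\le2eu-(I-Q)e^2$, and applying $R$ yields
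\begin{equation}\label{eq:var}
\gamma RP\Var e\le2\ninf e\|e\|_R\one .
\end{equation}
At each state, the policy of $q_*+w$ is the optimal policy reweighted by $\exp(w)$. So $(\Pi_{q_*+w}-\Pi_{q_*})e$ is the covariance of $\exp(w)$ and $e$ under the optimal policy, divided by the mean of $\exp(w)$. That mean is at least $\exp(-1/6)$, and $\Var\exp(w)\le\exp(1/3)\Var w$. As $\exp(1/3)<3/2$,
\[
|(\Pi_{q_*+w}-\Pi_{q_*})e|\le\tfrac32\sqrt{\Var w\,\Var e}.
\]
Multiply by the nonnegative matrix $\gamma RP$, apply the Cauchy--Schwarz inequality in each row, and use \eqref{eq:var} for both $w$ and $e$.
\end{proof}

\begin{theorem}[matching upper bounds]\label{thm:upper}
On every admissible instance, algorithm \eqref{eq:alg} satisfies the following.
\begin{enumerate}
\item For every regularizer, every schedule and $\eps\le1/C$, we have $\ninf{q_T-q_*}\le E_T(C)$.
\item For Shannon entropy, every schedule without backups and $\eps\le\lambda/32$, we have $\ninf{q_T-q_*}\le\frac\lambda8(32\eps/\lambda)^{p_T}$.
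\end{enumerate}
\end{theorem}

\begin{proof}
1) This is the classical frozen-Jacobian estimate \cite{shamanskii,li}. Since $C\eps\le1$, the sequence $E_t=E_t(C)$ is nonincreasing. A backup contracts the error by $\gamma$. At a solve, \eqref{eq:jac}, \eqref{eq:err} and induction give
\[
\ninf{e_t}\le\frac\gamma{(1-\gamma)\lambda\mu}\Big(E_{\tau_t}+\frac12E_{t-1}\Big)E_{t-1}\le CE_{\tau_t}E_{t-1}.
\]

2) After dividing $r$, $q$ and $\eps$ by $\lambda$, we may take $\lambda=1$. We first bound $\|e_0\|_R$. Put $u=(I-Q)e_0$ and $h=F_\Omega(q_0)+u$. Then $Rh=\int_0^1H(q_*+\theta e_0)e_0\,d\theta$, so Lemma~\ref{lem:var} gives $\ninf{R|h|}\le\frac32\eps\|e_0\|_R$. By \eqref{eq:adm}, $u\le|h|+(1-\gamma)\eps\one$, and hence
\[
|u|=2\max\{u,0\}-u\le2|h|+2(1-\gamma)\eps\one-u .
\]
Applying $R$ gives $\|e_0\|_R\le3\eps\|e_0\|_R+3\eps$. Therefore $\|e_0\|_R\le4\eps$.

Now put $a_t=\frac18(32\eps)^{p_t}$, which is nonincreasing and at most $\frac18$. We have $\|e_0\|_R\le a_0$. Suppose $\|e_i\|_R\le a_i$ for all $i<t$. Since $RF_\Omega'(q)=H(q)-I$, \eqref{eq:err} becomes
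\[
e_t=(H(q_{\tau_t})-I)^{-1}\int_0^1\big[H(q_{\tau_t})-H(q_*+\theta e_{t-1})\big]e_{t-1}\,d\theta .
\]
Lemma~\ref{lem:var} and the Neumann series give
\[
\|e_t\|_R\le\frac{3a_{\tau_t}+\frac32a_{t-1}}{1-3a_{\tau_t}}\,a_{t-1}\le8a_{\tau_t}a_{t-1}=a_t . \qedhere
\]
\end{proof}

\begin{corollary}[optimal rates and coefficients]\label{cor:main}
Let $\eps\le\min\{\eps_0,1/(2C)\}$, with $K$ and $\eps_0$ as in Theorem~\ref{thm:det}.
\begin{enumerate}
\item Every schedule satisfies $E_T(K)\le\mathcal E\le E_T(C)$, with $K=C/96$ for Tsallis entropy. With backups alone, $\mathcal E=\gamma^T\eps$.
\item Suppose there are $N$ solves, whose policies are fixed at $J$ distinct times, and any number of backups. Then the order is at most $(1+N/J)^J$. This value is attained when $J$ divides $N$.
\item Fix $\eps$ and allow no backups. As $\eps'\to0$, the number of solves needed to guarantee error $\eps'$ is $\log_2\ln(1/\eps')+O(1)$. With a fixed number $J$ of factorizations, it is $\Theta\big((\ln(1/\eps'))^{1/J}\big)$.
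\end{enumerate}
Moreover, for Shannon entropy, any schedule without backups and any $\eps\le\lambda/32$,
\begin{equation}\label{eq:shannon}
\eps\Big(\frac{\gamma\eps}{24\lambda}\Big)^{p_T-1}\le\mathcal E\le4\eps\Big(\frac{64\gamma\eps}\lambda\Big)^{p_T-1}.
\end{equation}
\end{corollary}

\begin{proof}
Part 1 combines Theorems~\ref{thm:det} and~\ref{thm:upper}.

For part 2, let $t_1<\dots<t_J$ be the values of $\tau_t$ at solves, and put $t_{J+1}=T$. No solve occurs up to time $t_1$. Each of the $N_i$ solves in $(t_i,t_{i+1}]$ has $\tau_t\le t_i$, so $p_{t_{i+1}}\le(1+N_i)p_{t_i}$. Hence $p_T\le\prod_i(1+N_i)\le(1+N/J)^J$. Equality holds for $J$ equal blocks of solves, each using the policy fixed at its start.

Without backups, part 1 reads $K^{-1}(K\eps)^{p_T}\le\mathcal E\le C^{-1}(C\eps)^{p_T}$. So the order required for error $\eps'$ is $\Theta(\ln(1/\eps'))$. Part 3 follows from part 2, since $(1+N/J)^J\le2^N$, with equality for $J=N$.

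The lower bound in \eqref{eq:shannon} is Theorem~\ref{thm:det}. The upper bound follows from the second part of Theorem~\ref{thm:upper} if $\gamma\ge\frac12$. Otherwise it follows from the first part, because $C\le3\gamma/\lambda$.
\end{proof}

\textbf{Comparison with Prior Art.}
Taking $N=J$ and $N=2J$ in Corollary~\ref{cor:main} shows that RPI and T-RPI have the highest orders that their operations allow. Li et al.\ \cite{li} observe that their Tsallis bound worsens with $m$, and suggest that this may help explain the wider use of Shannon entropy. The corollary shows that the loss is intrinsic to the problem: in the worst case every deterministic algorithm pays both the factor $m$ and the factor $1/(1-\gamma)$. By \eqref{eq:shannon}, Shannon entropy requires neither. In particular, when started from the value of a policy, RPI and T-RPI attain their orders within the radius $\lambda/32$, whereas the radius $\frac23\frac{1-\gamma}\gamma\lambda$ in \cite{li} vanishes as $\gamma\to1$.

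\section{Conclusion}

We determined the local oracle complexity of RMDPs for every schedule of backups and policy-evaluation solves. A backup gains the factor $\gamma$, and a solve gains a factor proportional to the error at the time when its policy was fixed. The quadratic order of RPI, the cubic order of T-RPI and the rate $\gamma^M$ of RMPI are therefore optimal among deterministic guarantees that do not depend on the number of states. For Shannon entropy, the orders remain optimal for randomized algorithms on a typical kernel, until the kernel can be reconstructed. These are oracle bounds. They do not cover algorithms that inspect entries of $P$ or of its factorizations, or that multiply by its transpose, and we have not determined the best coefficients for randomized algorithms.

\end{document}
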